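\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Fair Allocation with Taxes and Exclusion:\\ The Optimal Worst-Case Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who cares about fairness may maximize $\sum_i g(v_i)$, a sum of concavely transformed utilities. Sinha and Anastasopoulos showed that, under a compatibility condition on beliefs, this allocation is Bayesian implementable with balanced taxes if $g$ is close enough to linear for an instance-dependent hypothesis to hold. We determine what can be guaranteed without that hypothesis. Suppose that utilities lie in $[0,V]$, that agents can be excluded from service, and that $g$ is concave, continuous at zero and $C^2$ on $(0,V]$ with $g'>0$. We give an explicit constant $\kappa$ and a Dominant strategy mechanism that selects the fair allocation and serves each agent with probability at least $\kappa$. Under the compatibility condition, a Bayesian version has balanced taxes and excludes nobody whenever the earlier theorem applies. In the worst case over instances, no Bayesian mechanism gives every agent a larger fraction of her fair utility, even with independent types and unrestricted taxes. For concave utilities, convex constraints and $g(z)=z^{1-\epsilon}$ with $0<\epsilon<1$, the constant is $\epsilon^{\epsilon/(1-\epsilon)}$.
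\end{abstract}

\section{Introduction}\label{secintro}

When resources are divided among strategic agents with quasi-linear preferences, the usual social objective is the sum of utilities (SoU). The taxes of Clarke and Groves~\cite{clarke,groves} make it each agent's own objective. Its drawback is that it is indifferent to how utility is distributed. A standard remedy is to maximize $\sum_i g(v(x;\theta_i))$, where $v(x;\theta_i)$ is the utility of type $\theta_i$ for allocation $x$ and $g$ is concave. We call the maximizer the \emph{fair allocation}. With this objective, Groves taxes no longer align private and social goals.

Sinha and Anastasopoulos~\cite{SA} study the family $g_\epsilon(z)=z-\epsilon f(z)$ with $f$ convex. Their main theorem implements the fair allocation in Bayesian Nash equilibrium (BNE) with balanced taxes, under two hypotheses. Condition~(B) restricts the beliefs. Condition~(A$_{\rm B}$) asks that every misreport lower the expected SoU, and it is obtained by continuity from $\epsilon=0$. The permitted range of $\epsilon$ therefore depends on the instance, and the theorem is silent outside it. Their Dominant strategy result also requires two types per agent. They name $z^{1-\epsilon}$ as the family one would ideally like to treat.

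Other work concerns particular objectives or domains. Closest to ours is the Partial Allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG} for $g=\log$ and homogeneous utilities. It uses no money, discards part of each bundle, and leaves every agent at least $1/e$ of her fair utility. They also prove an upper bound of $1/2$ for truthful mechanisms without money. Dobzinski, Oren and Vondr\'ak~\cite{DOV} implement the logarithmic objective exactly when agents can be charged a percentage of their realized utility. Goel and Plaut~\cite{GP} give a truthful mechanism with money for power objectives, with one good and one private parameter per agent. Cai, Daskalakis and Weinberg~\cite{CDW} study the computation of Bayesian mechanisms for non-linear objectives, measured against the best mechanism for a given prior. On the negative side, exact Dominant strategy implementation on unrestricted domains is essentially limited to affine maximizers~\cite{roberts}. Impossibility results are also known for max-min fairness~\cite{MS} and for Bayesian welfare maximization without money~\cite{GPTV}.

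Our question is what fraction of her fair utility can be promised to every agent when Condition~(A$_{\rm B}$) is dropped. We assume bounded non-negative utilities, a smooth increasing concave $g$ that is finite at zero, and the ability to exclude an agent from service. The answer is an explicit constant $\kappa$. We compute it for two classes of problems, general and convex, and prove three results.
\begin{itemize}
\item A prior-free mechanism attains $\kappa$ in Dominant strategies, for any number of agents and types. It is individually rational and runs no deficit.
\item Under Condition~(B), $\kappa$ is attained in BNE with balanced taxes. The probability of exclusion is bounded in terms of the violation of Condition~(A$_{\rm B}$), and it is zero if there is no violation. The main theorem of~\cite{SA} is this special case.
\item In the worst case over the class, no Bayesian mechanism exceeds $\kappa$, whatever allocations, lotteries and taxes it uses. Since $\kappa<1$ for every non-linear $g$, some loss is unavoidable.
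\end{itemize}
For $g_\epsilon(z)=z-\epsilon f(z)$ with $f\in C^2[0,V]$, the constant is positive throughout the range in which $g_\epsilon'>0$ on $[0,V]$. For $z^{1-\epsilon}$ and convex problems it equals $\epsilon^{\epsilon/(1-\epsilon)}$, for every $0<\epsilon<1$.

Several ingredients are borrowed. The agent-by-agent guarantee, and the idea of withholding service according to an externality that is bounded through first-order conditions, come from~\cite{CGG}. The link between incentive compatibility and convexity is classical~\cite{rochet}. The budget balancing step is due to d'Aspremont, Cr\'emer and G\'erard-Varet~\cite{dAGV,dACGV}. Our converse uses quotas in a large population, a device familiar from~\cite{JS}. What is new is the rule that combines exclusion with taxes for a general $g$, and the proof that its guarantee is optimal.

Section~\ref{seccp} sets up the model and defines $\kappa$. Sections~\ref{secds} and~\ref{secbne} give the Dominant strategy and Bayesian mechanisms, and Section~\ref{seclim} gives the converse. Section~\ref{secex} evaluates the constant and Section~\ref{secdisc} concludes. Proofs are collected in the appendices.

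\section{Centralized Problem}\label{seccp}

The agents are $\mN=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ has a private type $\theta_i$ in a finite set $\Theta_i$, and $\Theta=\times_i\Theta_i$. The constraint set $\mX$ is a non-empty compact subset of a Euclidean space, and each $v(\cdot;\theta_i):\mX\to[0,V]$ is continuous. The fair allocation is
\begin{equation}\label{eqcp}
\hat x(\theta)\in\arg\max_{x\in\mX}\sum_{i\in\mN}g(v(x;\theta_i)),
\end{equation}
with ties broken by any fixed rule. We call $v(\hat x(\theta);\theta_i)$ the \emph{fair utility} of agent $i$.

\paragraph*{\textbf{Condition (G)}}
The function $g$ is continuous on $[0,V]$ with $g(0)=0$. On $(0,V]$ it is twice continuously differentiable, with $g'>0$ and $g''\le0$.

\smallskip
After selecting $x$, the designer may \emph{exclude} any agent. That agent gets utility zero and the others are unaffected. For private goods this means withholding her bundle, and the model also covers excludable public goods. Agents maximize expected utility minus expected tax. A direct mechanism has \emph{guarantee} $\gamma$ if, at every truthfully reported profile, each agent's expected utility before taxes is at least $\gamma$ times her fair utility.

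We treat two classes together. The \emph{general class} contains all instances described above, including those with indivisible goods. The \emph{convex class} contains those in which $\mX$ is convex and each $v(\cdot;\theta_i)$ is concave. The class enters the formulas only through the function
\begin{equation}
\ell(z)=\begin{cases}0&\text{in the general class},\\ g(z)-zg'(z)&\text{in the convex class},\end{cases}\qquad 0<z\le V.
\end{equation}
In both cases $\ell$ is continuous and non-decreasing, and $0\le\ell<g$. We will see that an agent with fair utility $z$ adds between $\ell(z)$ and $g(z)$ to the optimal value of~\eqref{eqcp}.

For $0<z\le V$ and $0<w\le g(V)$ define
\begin{equation}
r(z)=-\frac{g''(z)}{g'(z)^2},\qquad
Z(w)=\{z\in(0,V]:\ell(z)\le w\le g(z)\},\qquad
\beta(w)=\max_{z\in Z(w)}r(z).
\end{equation}
The set $Z(w)$ is a compact interval with left endpoint $g^{-1}(w)$. The function $\beta$ is non-negative, upper semicontinuous and locally bounded. For $0\le w\le g(V)$, with the convention $e^{-\infty}=0$, put
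\begin{equation}
\psi(w)=\frac1{g'(V)}\exp\Big(-\int_w^{g(V)}\beta(u)\,du\Big),\qquad
\Psi(w)=\int_0^w\psi(u)\,du.
\end{equation}
Both functions are continuous and non-decreasing. Our constant is
\begin{equation}\label{eqkappa}
\kappa=\inf_{0<z\le V}\;g'(z)\,\psi(\ell(z)).
\end{equation}
It depends only on $g$, $V$ and the class.

\section{Dominant Strategy Implementation}\label{secds}

At a reported profile $\phi$, define the fair utility, the externality and the marginal contribution of agent $i$ by
\begin{equation}
z_i=v(\hat x(\phi);\phi_i),\qquad
c_i=\max_{x\in\mX}\sum_{j\ne i}g(v(x;\phi_j))-\sum_{j\ne i}g(z_j),\qquad
w_i=g(z_i)-c_i.
\end{equation}
The mechanism selects $\hat x(\phi)$, serves agent $i$ with probability $q_i$, and charges her $t_i$, where
\begin{equation}\label{eqmech}
q_i(\phi)=g'(z_i)\,\psi(w_i),\qquad t_i(\phi)=q_i(\phi)\,z_i-\Psi(w_i).
\end{equation}
If $z_i=0$ we set $q_i=\kappa$ and $t_i=0$.

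Dominant Strategy Incentive Compatibility (DSIC) means that truthful reporting maximizes expected net utility whatever the others report. Individual rationality (IR) means that this net utility is non-negative at every profile. In both definitions the expectation is over the service lottery only.

\begin{theorem}\label{thmds}
Let Condition~(G) hold and fix either class. For every instance in the class, mechanism~\eqref{eqmech} is well defined and satisfies DSIC and IR. Moreover, for all $i$ and $\phi$,
\[
\kappa\le q_i(\phi)\le1,\qquad 0\le t_i(\phi)\le q_i(\phi)\,z_i.
\]
In particular, it has guarantee $\kappa$ and runs no deficit.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{appds}.
\end{proof}

For $g(z)=z$ we get $q_i=1$ and $t_i=c_i$, which is Clarke's mechanism. In general a truthful agent is left with $\Psi(w_i)$, a convex function of her marginal contribution. This convexity has to offset the concavity of $g$. At utility level $z$ that requires $\log\psi$ to grow at rate $r(z)$, and $\beta(w)$ is the least rate that suffices for all levels compatible with $w$.

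\begin{remark}
The proof does not use finiteness of the type sets. If consumption is private, disposal is free and utilities are homogeneous of degree one, the lottery can be replaced by delivering the fraction $q_i$ of the bundle, as in~\cite{CGG}.
\end{remark}

\section{Bayesian Implementation}\label{secbne}

Now let agent $i$ hold commonly known beliefs $p_i(\theta_{-i}\mid\theta_i)$. Bayesian Strategy Incentive Compatibility (BSIC) means that truthful reporting is a BNE. Strong Budget Balance (SBB) means that the taxes sum to zero at every profile. We keep the compatibility condition of~\cite{dAGV}, in the form used in~\cite{SA}.

\paragraph*{\textbf{Condition (B)}}
If numbers $\lambda_i(\theta_i,\phi_i)\ge0$, indexed by $i$ and $\theta_i\ne\phi_i$, and a function $R:\Theta\to\bbR$ satisfy
\begin{equation}\label{eqB}
\sum_{\theta_i\ne\xi_i}\lambda_i(\theta_i,\xi_i)\big[p_i(\xi_{-i}\mid\xi_i)-p_i(\xi_{-i}\mid\theta_i)\big]=R(\xi)
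\qquad\forall\, i\in\mN,\ \xi\in\Theta,
\end{equation}
then $R\equiv0$.

\smallskip
Independent types satisfy this condition, since every bracket vanishes.

The \emph{slack} of a mechanism at $(i,\theta_i,\phi_i)$ is the expected net utility of type $\theta_i$ from the truth minus that from reporting $\phi_i$, when the others are truthful. Let $S_i^1(\theta_i,\phi_i)\ge0$ be the slack of mechanism~\eqref{eqmech}, and let
\begin{equation}
S_i^0(\theta_i,\phi_i)=\E_{p_i(\cdot\mid\theta_i)}\sum_{j\in\mN}\big[v(\hat x(\theta);\theta_j)-v(\hat x(\phi_i,\theta_{-i});\theta_j)\big].
\end{equation}
Condition~(A$_{\rm B}$) of~\cite{SA} requires $S_i^0(\theta_i,\phi_i)>0$ for all $i$ and $\theta_i\neq\phi_i$, at each $\epsilon$ under consideration. We measure its violation by
\begin{equation}\label{eqmu}
\mu_i=\max_{(\theta_i,\phi_i):\,S_i^0(\theta_i,\phi_i)<0}\;
\frac{-S_i^0(\theta_i,\phi_i)}{S_i^1(\theta_i,\phi_i)-S_i^0(\theta_i,\phi_i)}\in[0,1],
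\end{equation}
where an empty maximum is zero.

\begin{theorem}\label{thmbne}
Let Conditions~(G) and~(B) hold and fix either class. For every instance in the class there is a mechanism that satisfies BSIC and SBB, selects $\hat x(\phi)$ at every profile $\phi$, and serves each agent $i$ with probability at least
\[
1-\mu_i(1-\kappa)\;\ge\;\kappa.
\]
If every $S_i^0(\theta_i,\phi_i)$ is non-negative, it implements the fair allocation exactly. This last conclusion requires only Condition~(B); it does not use Condition~(G), the bounds on $v$, or exclusion.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{appbne}.
\end{proof}

The exact case is the theorem of~\cite[Theorem~IV.1]{SA}, with weak inequalities in place of strict ones.

\begin{remark}
For a common independent prior, balanced taxes can be written down as in~\cite{dAGV}. Keep $q_i$ from~\eqref{eqmech}, let $\bar t_i(\phi_i)=\E\,t_i(\phi_i,\theta_{-i})$, and charge $\bar t_i(\phi_i)-\frac1{N-1}\sum_{j\ne i}\bar t_j(\phi_j)$. Each agent's expected tax falls by a non-negative constant. The result therefore satisfies BSIC, SBB and interim IR, has guarantee $\kappa$, and uses taxes in $[-V,V]$.
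\end{remark}

\section{Limits of Bayesian Implementation}\label{seclim}

The mechanisms above use no allocation other than $\hat x$. A designer could instead select other allocations, reassign withheld goods, or tailor the mechanism to the prior. None of this improves the worst case, even if the guarantee is required only on average over the other agents' types.

\begin{theorem}\label{thmlim}
Let Condition~(G) hold, fix either class, and let $\kappa<\gamma\le1$. The class contains an instance with private consumption, linear utilities and a common independent full-support prior, for which the following holds. In every BSIC mechanism, with arbitrary lotteries and taxes, some type $\theta_i$ of some agent has interim expected utility before taxes strictly less than
\[
\gamma\;\E\big[v(\hat x(\theta);\theta_i)\mid\theta_i\big].
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{applim}.
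\end{proof}

By the revelation principle, the bound applies to every BNE of every indirect mechanism. The instance satisfies Condition~(B). Hence $\kappa$ is the optimal worst-case guarantee in the settings of both Theorem~\ref{thmds} and Theorem~\ref{thmbne}.

The proof first bounds mechanisms that can only scale down one agent's fair bundle. It then arranges copies of that agent's types in levels, each much rarer than the one before. A type values only her own fair bundle and the bundles of the next level. The latter are too scarce to give her often, so any mechanism acts on average like one that only scales down.

\section{Numerical Results\,/\,Examples}\label{secex}

We begin with general bounds, which apply in particular to the family of~\cite{SA}.

\begin{corollary}\label{corgen}
Under Condition~(G), in either class,
\begin{equation}\label{eqbounds}
\exp\Big(-g(V)\sup_{0<z\le V} r(z)\Big)\le\kappa\le\exp\Big(-\sup_{0<z\le V}\frac{-zg''(z)}{g'(z)}\Big).
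\end{equation}
Thus $\kappa=1$ if and only if $g$ is linear. Now let $g_\epsilon(z)=z-\epsilon f(z)$, where $\epsilon\ge0$, $f\in C^2[0,V]$ is convex, $f(0)=0$ and $\epsilon f'(0)<1$. A positive guarantee is achievable uniformly over the class if and only if $\epsilon f'(V)<1$. As $\epsilon\to0$, $\kappa=1-O(\epsilon)$.
\end{corollary}

For the two specific families considered in~\cite{SA} there are closed forms.

\begin{corollary}\label{corpow}
Let $g(z)=z^{1-\epsilon}$ with $0<\epsilon<1$. In the convex class, for every $V$,
\[
\kappa=\epsilon^{\epsilon/(1-\epsilon)}.
\]
For $z_i>0$, the ratio $\sigma_i=c_i/z_i^{1-\epsilon}$ lies in $[0,1-\epsilon]$, and mechanism~\eqref{eqmech} reads
\[
q_i=(1-\sigma_i)^{\epsilon/(1-\epsilon)},\qquad t_i=\sigma_i\,q_iz_i.
\]
In the general class $\kappa=0$.
\end{corollary}

In the convex class, then, no agent pays more than the fraction $1-\epsilon$ of the expected utility she receives. This gives a worst-case counterpart to the numerical observation in~\cite{SA} that fairer objectives need smaller taxes. As $\epsilon\to1$ the taxes vanish and $\kappa$ decreases to $1/e$, the constant of~\cite{CGG}.

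\begin{corollary}\label{corquad}
Let $g(z)=z-\epsilon z^2$, $V=1$ and $0<\epsilon<1/2$, and write $u=1-2\epsilon$. In the general class $\kappa=\exp(-2\epsilon(1-\epsilon)/u^2)$. In the convex class
\[
\kappa=\begin{cases}\exp(-2\epsilon/u)&\text{if }\epsilon\le1/4,\\[2pt] \exp(3-2/u)/(4u^2)&\text{if }\epsilon\ge1/4.\end{cases}
\]
\end{corollary}

The corollaries are proved in Appendix~\ref{appex}. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{The optimal guarantee $\kappa$ for $V=1$, to three decimals}\label{tab}
\begin{tabular}{lcccc}
\hline
$\epsilon$&$0.01$&$0.05$&$0.10$&$0.25$\\
\hline
$z^{1-\epsilon}$, convex class&$0.955$&$0.854$&$0.774$&$0.630$\\
$z-\epsilon z^2$, convex class&$0.980$&$0.895$&$0.779$&$0.368$\\
$z-\epsilon z^2$, general class&$0.980$&$0.889$&$0.755$&$0.223$\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}\label{secdisc}

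For excludable goods, bounded non-negative utilities and objectives satisfying Condition~(G), formula~\eqref{eqkappa} is the largest fraction of fair utility that can be promised to every agent in all instances of the class. Dominant strategies already attain it. In Bayesian equilibrium under Condition~(B), exact budget balance costs nothing further.

Exclusion can be avoided when realized utility is observable, as in the percentage fee model of~\cite{DOV}. The designer serves everyone and collects $t_i$ together with the share $1-q_i$ of agent $i$'s utility. Payoffs are those of~\eqref{eqmech}, so the fair allocation is implemented exactly, with a share of at most $1-\kappa$.

Our converse uses many agents and multi-dimensional bundles. We have not determined the best guarantee for a fixed number of agents or for scalar consumption. Particular instances, such as the example in~\cite{SA}, can do much better than the worst case. We also leave open non-excludable goods outside the exact case, and uniqueness of the truthful equilibrium.

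\appendices

\section{Proof of Theorem~\ref{thmds}}\label{appds}

\begin{proof}
Let $\Lambda=\{0,1\}$ in the general class and $\Lambda=[0,1]$ in the convex class. For $c\ge0$ and $s\in[0,V]$ put
\[
\omega_c(s)=\max_{\alpha\in\Lambda}\,[g(\alpha s)-\alpha c]\in[0,g(V)].
\]
Fix $i$ and $\phi_{-i}$, and define
\[
C(x)=\max_{x'\in\mX}\sum_{j\ne i}g(v(x';\phi_j))-\sum_{j\ne i}g(v(x;\phi_j)).
\]
This function is non-negative and vanishes at some $x^0\in\mX$. In the convex class it is convex, because $g$ is concave and increasing. We claim that for every $\theta_i$ and $x\in\mX$,
\begin{equation}\label{eqw}
w_i(\theta_i,\phi_{-i})=\max_{x'\in\mX}\big[g(v(x';\theta_i))-C(x')\big]\ge\omega_{C(x)}\big(v(x;\theta_i)\big).
\end{equation}
The equality follows from~\eqref{eqcp}. For the inequality, take $x'=\alpha x+(1-\alpha)x^0$ with $\alpha\in\Lambda$. This point is feasible, and it satisfies $v(x';\theta_i)\ge\alpha v(x;\theta_i)$ and $C(x')\le\alpha C(x)$.

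Write $z,c,w,q,t$ for agent $i$'s quantities at the profile $\phi$. Taking $\theta_i=\phi_i$ and $x=\hat x(\phi)$ in~\eqref{eqw} gives
\[
g(z)-g(\alpha z)\ge(1-\alpha)c\qquad\forall\,\alpha\in\Lambda.
\]
At $\alpha=0$ this says $w\ge0$. In particular, $z=0$ forces $c=w=0$. In the convex class with $z>0$, dividing by $1-\alpha$ and letting $\alpha\uparrow1$ gives $c\le zg'(z)$. So in both classes $\ell(z)\le w\le g(z)$ whenever $z>0$.

For any $y\in(0,V]$ we have $\beta(g(y))\ge r(y)$. Hence
\[
\int_{g(y)}^{g(V)}\beta\ge\int_y^V r\,g'=\log\frac{g'(y)}{g'(V)},
\]
which means $g'(y)\psi(g(y))\le1$. Together with~\eqref{eqkappa} and the monotonicity of $\psi$, this yields
\begin{equation}\label{eqq}
\kappa\le g'(y)\psi(u)\le1\qquad\text{whenever }0<y\le V,\ \ell(y)\le u\le g(y).
\end{equation}
Thus the mechanism is well defined and $\kappa\le q\le1$. The remaining claims rest on one inequality.

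\begin{lemma}\label{lemkey}
Let $0<z\le V$ and $\ell(z)\le w\le g(z)$. Put $c=g(z)-w$ and $q=g'(z)\psi(w)$. Then
\begin{equation}\label{eqkey}
\Psi(\omega_c(s))\ge\Psi(w)+q\,(s-z)\qquad\forall\,s\in[0,V].
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{appkey}.
\end{proof}

Inequality~\eqref{eqkey} also holds when $z=c=w=0$ and $q=\kappa$. Indeed,~\eqref{eqq} gives $\Psi(g(s))=\int_0^s g'(y)\psi(g(y))\,dy\ge\kappa s$.

Let the true type be $\theta_i$ and put $s=v(\hat x(\phi);\theta_i)$. By~\eqref{eqkey} and~\eqref{eqw}, the report $\phi_i$ yields
\[
qs-t=\Psi(w)+q(s-z)\le\Psi(\omega_c(s))\le\Psi\big(w_i(\theta_i,\phi_{-i})\big).
\]
The last expression is the net utility from the truth, which proves DSIC. Since $\Psi\ge0$, we have IR and $t\le qz$. Finally,~\eqref{eqkey} at $s=0$ gives $t\ge0$.
\end{proof}

\section{Proof of Lemma~\ref{lemkey}}\label{appkey}

\begin{proof}
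We define two functions $S,W$ on an interval $I$ containing $z$. In the general class let
\[
I=\{y\in(0,V]:g(y)\ge c\},\qquad S(y)=y,\qquad W(y)=g(y)-c.
\]
In the convex class let
\[
I=(0,V],\qquad S(y)=\max\{y,\,c/g'(y)\},\qquad W(y)=\max\{g(y)-c,\,\ell(y)\}.
\]
In the two maxima, the second entry is the larger one exactly when $c>yg'(y)$. In both classes $S$ and $W$ are non-decreasing and locally Lipschitz, and
\[
S(z)=z,\qquad W(z)=w,\qquad \ell(y)\le W(y)\le g(y).
\]
Also $\alpha=y/S(y)$ belongs to $\Lambda$, and $W(y)=g(\alpha S(y))-\alpha c$. Therefore
\begin{equation}\label{eqcurve}
\omega_c(S(y))\ge W(y)\qquad\text{whenever }S(y)\le V.
\end{equation}

Put $h(y)=yg'(y)/S(y)$, a positive locally Lipschitz function. We claim that almost everywhere on $I$,
\begin{equation}\label{eqae}
W'=hS',\qquad (\log h)'+rW'\ge0.
\end{equation}
Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set, so two cases suffice. Where $S(y)=y$, we have $W=g-c$ and $h=g'$. The first relation is then immediate and the second holds with equality. Where $S(y)>y$, we have $S=c/g'$, $W=g-yg'$ and $h=y(g')^2/c$. Then $W'=-yg''=hS'$, and
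\[
(\log h)'+rW'=\frac1y+\frac{2g''}{g'}+y\Big(\frac{g''}{g'}\Big)^2=\frac1y\Big(1+\frac{yg''}{g'}\Big)^2\ge0.
\]

If $W(y)>0$, then $y\in Z(W(y))$ and so $\beta(W(y))\ge r(y)$. On the set where $W=0$ we have $W'=0$ almost everywhere. For $y_1<y_2$ in $I$, a change of variables and~\eqref{eqae} now give
\[
\int_{W(y_1)}^{W(y_2)}\beta\ge\int_{y_1}^{y_2}rW'\ge\log\frac{h(y_1)}{h(y_2)}.
\]
It follows that $m(y)=\psi(W(y))h(y)$ is non-decreasing. Since $m(z)=q$ and $S'\ge0$, for every $y\in I$, on either side of $z$,
\begin{equation}\label{eqsupport}
\Psi(W(y))-\Psi(w)=\int_z^y mS'\ge q\,(S(y)-z).
\end{equation}

Let $s_0=\inf_IS$ and note that $S(V)\ge V$. If $s_0<s\le V$, there is $y\in I$ with $S(y)=s$, and~\eqref{eqcurve} and~\eqref{eqsupport} give~\eqref{eqkey}. Suppose instead that $s\le s_0$. At the left end of $I$, the function $W$ has value or limit zero, so~\eqref{eqsupport} gives $0\ge\Psi(w)+q(s_0-z)$. Hence
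\[
\Psi(\omega_c(s))\ge0\ge\Psi(w)+q(s-z).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thmbne}}\label{appbne}

\begin{proof}
Consider the mechanism that selects $\hat x(\phi)$, serves everyone, and charges $t_i^0(\phi)=-\sum_{j\ne i}v(\hat x(\phi);\phi_j)$. Its slack is $S_i^0$. Mechanism~\eqref{eqmech} selects the same allocation, so the two can be mixed separately for each agent:
\[
\tilde q_i=1-\mu_i+\mu_iq_i,\qquad \tilde t_i=(1-\mu_i)t_i^0+\mu_it_i.
\]
The slack of the mixture is $(1-\mu_i)S_i^0+\mu_iS_i^1$. It is non-negative by Theorem~\ref{thmds} where $S_i^0\ge0$, and by~\eqref{eqmu} elsewhere. So the mixture is BSIC, and $\tilde q_i\ge1-\mu_i(1-\kappa)$. If all $S_i^0\ge0$, then all $\mu_i=0$ and mechanism~\eqref{eqmech} is not used.

It remains to balance the taxes while keeping $\hat x$ and $\tilde q$. This step is known~\cite{dAGV,dACGV}, and we include the argument, following also~\cite{SA}. For unknown taxes $\tau_i:\Theta\to\bbR$, BSIC is a system $A_i\tau_i\le b_i$, where $b_i$ does not depend on the taxes and
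\[
(A_i\tau_i)(\theta_i,\phi_i)=\sum_{\theta_{-i}}p_i(\theta_{-i}\mid\theta_i)\big[\tau_i(\theta_i,\theta_{-i})-\tau_i(\phi_i,\theta_{-i})\big].
\]
By the Farkas Lemma, there is a solution with $\sum_i\tau_i=0$ provided that $\sum_ib_i^\top\lambda_i\ge0$ whenever $\lambda_i\ge0$ and all the vectors $A_i^\top\lambda_i$ equal a common $R$. For such multipliers and every $i$,
\begin{equation}\label{eqR}
R(\xi)=p_i(\xi_{-i}\mid\xi_i)\sum_{\phi_i\ne\xi_i}\lambda_i(\xi_i,\phi_i)-\sum_{\theta_i\ne\xi_i}p_i(\xi_{-i}\mid\theta_i)\lambda_i(\theta_i,\xi_i).
\end{equation}
The right side sums to zero over $\xi_i$. Thus $R$ sums to zero over any one coordinate. Since $N\ge2$, it follows that $\sum_{\xi_{-i}}R(\xi)=0$. Summing~\eqref{eqR} over $\xi_{-i}$ therefore gives
\[
\sum_{\phi_i\ne\xi_i}\lambda_i(\xi_i,\phi_i)=\sum_{\theta_i\ne\xi_i}\lambda_i(\theta_i,\xi_i).
\]
This turns~\eqref{eqR} into~\eqref{eqB}, so $R\equiv0$ by Condition~(B). Since $A_i\tilde t_i\le b_i$, we conclude that $b_i^\top\lambda_i\ge\tilde t_i^{\,\top}A_i^\top\lambda_i=0$ for each $i$.
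\end{proof}

\section{Proof of Theorem~\ref{thmlim}}\label{applim}

\begin{proof}
Consider the open set
\[
D=\{(z,w):0<z<V,\ \ell(z)<w<g(z)\}.
\]
For a point $k=(z_k,w_k)\in D$ put $c_k=g(z_k)-w_k>0$. For $k,l\in D$, let $a_{kl}$ be the point of $[0,V]$ nearest to
\begin{equation}\label{eqa}
z_k+\frac{c_l-c_k}{g'(z_k)}.
\end{equation}
One may think of $k$ as a type whose fair bundle has utility $z_k$ and externality $c_k$, and who values the bundle of $l$ at $a_{kl}$.

\begin{lemma}\label{lemone}
Let $0<\gamma_0\le1$. Suppose that $U:D\to\bbR$ and $Q:D\to[\gamma_0,1]$ satisfy
\begin{equation}\label{eqone}
U(k)\ge U(l)+Q(l)(a_{kl}-z_l)\qquad\forall\,k,l\in D.
\end{equation}
Then $\gamma_0\le\kappa$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{appone}.
\end{proof}

\emph{Step 1: A finite obstruction.}
Fix $\gamma_0\in(\kappa,\gamma)$. We claim that there are a finite set $\mK\subset D$ and $\eta_0\in(0,1]$ such that no $U:\mK\to\bbR$ and $Q:\mK\to[\gamma_0,1]$ satisfy
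\begin{equation}\label{eqfin}
U(k)\ge U(l)+Q(l)(a_{kl}-z_l)-\eta_0\qquad\forall\,k,l\in\mK.
\end{equation}
Suppose otherwise. Any solution has $|U(k)-U(l)|\le V+1$, so after a shift $U$ takes values in $[0,V+1]$. Each pair $(\mK,\eta_0)$ then defines a non-empty closed subset of the compact product space $([0,V+1]\times[\gamma_0,1])^D$. These subsets have the finite intersection property. A point common to all of them satisfies~\eqref{eqone}, contradicting Lemma~\ref{lemone}.

\emph{Step 2: The instance.}
Fix such $\mK$ and $\eta_0$. Choose $\eta\in(0,1)$ and then an integer $T\ge2$ with
\begin{equation}\label{eqeta}
3V\eta\le\eta_0,\qquad \gamma(1-\eta)-\frac{V\eta}{\min_{k\in\mK}z_k}\ge\gamma_0,\qquad \frac1{T-1}\le\eta.
\end{equation}
Let $\pi$ be the probability vector on the levels $d=1,\dots,T$ with $\pi_{d+1}/\pi_d=\eta/(2|\mK|)$.

There are $n$ \emph{active} agents and $M$ \emph{passive} agents, with $n$ and $M$ chosen in Step~3. The active agents have independent types $(k,d)\in\mK\times\{1,\dots,T\}$, and type $(k,d)$ has probability $\pi_d/|\mK|$. An active agent's bundle $x_i$ has one coordinate $x_i(k,d)$ for each type. In the general class, $x_i$ must be zero or a unit coordinate vector. In the convex class, it may be any point of the simplex with these vertices. Her utility is
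\begin{equation}\label{eqv}
v(x_i;(k,d))=z_k\,x_i(k,d)+(1-\eta)\sum_{l\in\mK}a_{kl}\,x_i(l,d+1),
\end{equation}
where the sum is omitted if $d=T$. Write $c(x_i)=\sum_{k,d}c_k\,x_i(k,d)$.

A passive agent $j$ has a single type, consumes $y_j\in[0,V]$, and has utility $y_j$. With $y_0=V/2$, the joint constraints are
\begin{align}
\sum_i\sum_{k\in\mK}x_i(k,d)&\le2n\pi_d\qquad(d=1,\dots,T),\label{eqquota}\\
\sum_ic(x_i)+g'(y_0)\sum_jy_j&\le g'(y_0)\,My_0.\label{eqpool}
\end{align}
Utilities are linear and lie in $[0,V]$, and the instance belongs to the chosen class. Replacing a bundle by zero preserves feasibility, so exclusion adds no further outcomes.

\emph{Step 3: The fair allocation.}
Let $\mathcal E$ be the event that, for each $d$, at most $2n\pi_d$ active agents have level $d$. By the law of large numbers we may fix $n$ so that $\Pr(\mathcal E\mid\theta_i)\ge1-\eta$ for every active agent and type. We show that, for $M$ large and every profile in $\mathcal E$, every maximizer of~\eqref{eqcp} gives each active agent the unit vector $e_{\theta_i}$ of her own type.

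Let $\theta_i=(k,d)$. Consider a vertex other than $e_{\theta_i}$, and let $u$ and $c'$ be the values of $v(\cdot;\theta_i)$ and $c(\cdot)$ there. If $u>0$, then for some $l$ we have $c'=c_l$ and
\[
u=(1-\eta)a_{kl}<a_{kl}\le z_k+\frac{c_l-c_k}{g'(z_k)}.
\]
Consequently
\begin{equation}\label{eqstrict1}
g'(z_k)(u-z_k)<c'-c_k.
\end{equation}
In the convex class~\eqref{eqstrict1} also holds when $u=0$, because $c'\ge0$ and $c_k<z_kg'(z_k)$. In the general class we have instead
\begin{equation}\label{eqstrict2}
g(u)-g(z_k)<c'-c_k.
\end{equation}
This follows from~\eqref{eqstrict1} and concavity if $u>0$, and from $c_k<g(z_k)$ if $u=0$.

These finitely many strict inequalities persist when their right sides are multiplied by any $\nu$ close enough to $1$. For such $\nu$ and every admissible bundle $x_i\ne e_{\theta_i}$,
\begin{equation}\label{eqstrict}
g(v(x_i;\theta_i))-g(z_k)<\nu\,(c(x_i)-c_k).
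\end{equation}
In the general class this is the perturbed form of~\eqref{eqstrict2}. In the convex class it follows by writing $x_i$ as a convex combination of vertices, averaging the perturbed form of~\eqref{eqstrict1}, and bounding $g$ by its tangent at $z_k$.

Take a profile in $\mathcal E$, with $\theta_i=(k_i,d_i)$. The candidate allocation is
\[
x_i=e_{\theta_i},\qquad y_j=y^*:=y_0-\frac{\sum_ic_{k_i}}{Mg'(y_0)}.
\]
Fix $M$ so large that, at all profiles, $y^*>0$ and $\nu=g'(y^*)/g'(y_0)$ is close enough to $1$ for~\eqref{eqstrict}. The candidate is then feasible and meets~\eqref{eqpool} with equality. For any feasible $(x,y)$, concavity and~\eqref{eqpool} give
\[
\sum_j\big[g(y_j)-g(y^*)\big]\le g'(y^*)\sum_j(y_j-y^*)\le-\nu\sum_i\big(c(x_i)-c_{k_i}\big).
\]
Adding~\eqref{eqstrict} shows that $(x,y)$ is strictly worse than the candidate unless $x_i=e_{\theta_i}$ for all active $i$. Hence, for any tie-breaking rule,
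\begin{equation}\label{eqfair}
\E\big[v(\hat x(\theta);\theta_i)\mid\theta_i=(k,d)\big]\ge(1-\eta)z_k.
\end{equation}

\emph{Step 4: Reducing a mechanism to~\eqref{eqfin}.}
Suppose that a BSIC mechanism gives every type at least $\gamma$ times her expected fair utility. For an active type $\xi$, let $X_\xi$ be the expected bundle of an agent who reports $\xi$ when the others are truthful. Let $U_\xi$ be her expected net utility when $\xi$ is also her true type. Both are averaged over the $n$ active agents. By independence, the expected bundle and tax depend on her report only. Since utilities are linear, averaging the BSIC constraints gives
\begin{equation}\label{eqavg}
U_\xi\ge U_{\xi'}+v(X_{\xi'};\xi)-v(X_{\xi'};\xi')\qquad\forall\,\xi,\xi'.
\end{equation}
In particular $|U_\xi-U_{\xi'}|\le V$. Put $Q_\xi=X_\xi(\xi)\in[0,1]$.

For $d<T$, take expectations in~\eqref{eqquota} at level $d+1$ and keep only the consumption of agents of type $(k,d)$. This gives
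\[
\frac{n\pi_d}{|\mK|}\sum_{l\in\mK}X_{k,d}(l,d+1)\le2n\pi_{d+1},
\qquad\text{that is,}\qquad
\sum_{l\in\mK}X_{k,d}(l,d+1)\le\eta.
\]
By~\eqref{eqv}, for every type, including those of level $T$,
\begin{equation}\label{eqown}
v(X_{k,d};(k,d))\le z_kQ_{k,d}+V\eta.
\end{equation}
By assumption and~\eqref{eqfair}, the left side is at least $\gamma(1-\eta)z_k$. So~\eqref{eqeta} gives $Q_{k,d}\ge\gamma_0$.

Next take $\xi=(k,d)$ and $\xi'=(l,d+1)$ in~\eqref{eqavg}. By~\eqref{eqv}, $v(X_{\xi'};\xi)\ge a_{kl}Q_{\xi'}-V\eta$. Together with~\eqref{eqown} for $\xi'$, this gives
\begin{equation}\label{eqlevel}
U_{k,d}\ge U_{l,d+1}+Q_{l,d+1}(a_{kl}-z_l)-2V\eta.
\end{equation}
Define
\[
U(k)=\frac1{T-1}\sum_{d=1}^{T-1}U_{k,d},\qquad Q(k)=\frac1{T-1}\sum_{d=2}^{T}Q_{k,d}\in[\gamma_0,1].
\]
The average of $U_{l,d+1}$ over $d=1,\dots,T-1$ equals $U(l)+(U_{l,T}-U_{l,1})/(T-1)$, which is at least $U(l)-V\eta$. Averaging~\eqref{eqlevel} therefore yields
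\[
U(k)\ge U(l)+Q(l)(a_{kl}-z_l)-3V\eta\qquad\forall\,k,l\in\mK.
\]
Since $3V\eta\le\eta_0$, this solves~\eqref{eqfin} and contradicts Step~1.
\end{proof}

\section{Proof of Lemma~\ref{lemone}}\label{appone}

\begin{proof}
For $0<w<g(V)$, the slice $D_w=\{z:(z,w)\in D\}$ is a non-empty open interval with left endpoint $g^{-1}(w)$. Its closure is $Z(w)$ unless $\ell$ equals $w$ on a non-degenerate interval. That happens for at most countably many $w$, so
\begin{equation}\label{eqslice}
\sup_{z\in D_w}r(z)=\beta(w)\qquad\text{for almost every }w.
\end{equation}

When $k$ and $l$ lie in a small neighborhood of a point of $D$, the number~\eqref{eqa} lies in $(0,V)$ and so equals $a_{kl}$. Then~\eqref{eqone} becomes
\begin{equation}\label{eqlocal}
U(k)-U(l)\ge Q(l)\,\frac{w_k-w_l-B_{kl}}{g'(z_k)},\qquad
B_{kl}=g(z_k)+g'(z_k)(z_l-z_k)-g(z_l).
\end{equation}
Locally $B_{kl}=O((z_k-z_l)^2)$. We apply the constraints in three directions.

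\emph{Constant $w$.}
Using~\eqref{eqlocal} in both orders gives $|U(z,w)-U(z',w)|=O((z-z')^2)$ locally. Thus $U(\cdot,w)$ has derivative zero on the interval $D_w$. We may write $U(z,w)=\Phi(w)$.

\emph{Constant $z$.}
Now $B_{kl}=0$, and~\eqref{eqlocal} says that locally
\[
\Phi(w')\ge\Phi(w)+\frac{Q(z,w)}{g'(z)}\,(w'-w).
\]
So $\Phi$ is locally a maximum of affine functions, and hence convex on $(0,g(V))$. Each $Q(z,w)/g'(z)$ is a subgradient at $w$. The right derivative $\varphi$ of $\Phi$ is therefore positive and non-decreasing. Let $J$ be the set where $\Phi$ is differentiable, whose complement is countable. Then
\begin{equation}\label{eqQ}
Q(z,w)=g'(z)\varphi(w)\qquad\forall\,w\in J,\ z\in D_w.
\end{equation}
Since $Q\le1$ and $g'(z)\ge g'(V)$, we have $\varphi\le1/g'(V)$ on $J$.

\emph{Constant $c$.}
If $c_k=c_l$, then $a_{kl}=z_k$ and $a_{lk}=z_l$. Adding~\eqref{eqone} in both orders gives $(Q(k)-Q(l))(z_k-z_l)\ge0$. Let $w\in J$ be a point at which $\varphi$ is differentiable, and let $z\in D_w$. For $w'\in J$ slightly above $w$, put $z'=g^{-1}(g(z)+w'-w)>z$. The point $(z',w')$ lies in $D$ and has the same value of $c$ as $(z,w)$. By~\eqref{eqQ},
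\[
g'(z')\varphi(w')\ge g'(z)\varphi(w).
\]
Take logarithms, divide by $w'-w$, and let $w'\downarrow w$ within $J$. This gives $(\log\varphi)'(w)\ge r(z)$. As $z\in D_w$ was arbitrary,~\eqref{eqslice} shows that $(\log\varphi)'\ge\beta$ almost everywhere.

A non-decreasing function increases by at least the integral of its derivative. Hence $\varphi(w)\le\varphi(w')\exp(-\int_w^{w'}\beta)$ for $w<w'$. Letting $w'\uparrow g(V)$ within $J$ gives $\varphi\le\psi$. By~\eqref{eqQ},
\[
\gamma_0\le g'(z)\psi(w)\qquad\text{for all }(z,w)\in D\text{ with }w\in J.
\]
Letting $w\downarrow\ell(z)$ gives $\gamma_0\le g'(z)\psi(\ell(z))$ for $0<z<V$, and continuity extends this to $z=V$. Therefore $\gamma_0\le\kappa$.
\end{proof}

\section{Proofs of Corollaries~\ref{corgen}--\ref{corquad}}\label{appex}

Throughout, write $A=-g''/g'=r\,g'$.

\begin{proof}[Proof of Corollary~\ref{corgen}]
The lower bound in~\eqref{eqbounds} follows from $\beta\le\sup r$ and $g'(z)\ge g'(V)$. For the upper bound, fix $z$. The interval $(\ell(z),g(z)]$ has length at least $zg'(z)$, and $\beta\ge r(z)$ on it. With~\eqref{eqq} this gives
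\[
g'(z)\psi(\ell(z))\le g'(z)\psi(g(z))\,e^{-zA(z)}\le e^{-zA(z)}.
\]

If $\epsilon f'(V)<1$, then $g_\epsilon$ satisfies Condition~(G) and $\sup r\le\epsilon\max f''/(1-\epsilon f'(V))^2$. Hence $\kappa>0$ and $\kappa=1-O(\epsilon)$, and Theorem~\ref{thmds} applies. Otherwise $g_\epsilon'$ has a first zero $z_0\in(0,V]$. Since $A=-(\log g_\epsilon')'$, the function $zA(z)$ is unbounded as $z\uparrow z_0$. Condition~(G) holds on $[0,V']$ for each $0<V'<z_0$, and by~\eqref{eqbounds} the corresponding constant tends to zero as $V'\uparrow z_0$. Instances with utilities in $[0,V']$ belong to the original class. Theorem~\ref{thmlim} therefore rules out every positive guarantee.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corpow}]
Let $\rho=1-\epsilon$. The function $r(z)=\epsilon/(\rho z^\rho)$ is decreasing, so $\beta(w)=r(g^{-1}(w))=\epsilon/(\rho w)$ in both classes. Hence
\[
\psi(w)=w^{\epsilon/\rho}/\rho,\qquad \Psi(w)=w^{1/\rho},\qquad g'(z)\psi(w)=(w/z^\rho)^{\epsilon/\rho}.
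\]
In the general class $\ell=0$, so $\kappa=0$. In the convex class $\ell(z)=\epsilon z^\rho$, so $\kappa=\epsilon^{\epsilon/\rho}$ and $0\le\sigma_i\le\rho$. Substituting $w_i=(1-\sigma_i)z_i^\rho$ into~\eqref{eqmech} gives the formulas for $q_i$ and $t_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corquad}]
Here $A(s)=2\epsilon/(1-2\epsilon s)$, and $r(s)=2\epsilon/(1-2\epsilon s)^2$ is increasing. In the general class $\beta\equiv r(1)$, so $\kappa=\exp(-g(1)r(1))$, as claimed.

In the convex class $\ell(s)=\epsilon s^2$ and $\beta(\ell(s))=r(s)$. Also $\beta=r(1)$ on $[\ell(1),g(1)]$, an interval of length $g'(1)$. Since $r(s)\ell'(s)=sA(s)^2$,
\[
\log\big(g'(z)\psi(\ell(z))\big)=-A(1)+\int_z^1A(s)\big(1-sA(s)\big)\,ds.
\]
The integrand is positive for $s<1/(4\epsilon)$ and negative for larger $s$. So the minimum is attained at $z=\min\{1,1/(4\epsilon)\}$. For $\epsilon\le1/4$ it equals $-A(1)=-2\epsilon/u$. For $\epsilon\ge1/4$, the substitution $y=1-2\epsilon s$ shows that it equals
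\[
1-\frac1u+\int_u^{1/2}\frac{2y-1}{y^2}\,dy=3-\frac2u-2\log(2u).\qedhere
\]
\end{proof}

\end{document}
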